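# Longer Lists at Most Double the Risk: Serial Dictatorship with One-Seat Schools and I.I.D. List Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** When students may submit longer preference lists, each of them gets more chances at a seat, but also finds more seats taken by those ahead of her. Faenza and Vuorinen showed that under Serial Dictatorship the first effect wins for the first $n$ students of a large market with $n$ equally popular one-seat schools. We ask how strong the second effect can ever be.

We consider one-seat schools and lists whose entries are drawn independently from a common, arbitrary popularity distribution. Our main result holds for every market size and every position. Raising the list length from $d$ to any larger value multiplies a student's probability of missing her first $k\le d$ entries by at most $x_d(1)^{-k}<2^{k/d}$, where $x_d'=1-x_d^d$ and $x_d(0)=0$. In particular, her risk of being unmatched at most doubles. The constant $x_d(1)^{-k}$ is optimal, and the bound also holds for uniformly random lists of distinct schools.

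We also prove that if every school's popularity is small enough in terms of $d$, then longer lists do not raise the risk of any student who has at least even odds of being matched. By contrast, the guarantee for the first $n$ students fails for some popularities arbitrarily close to uniform.

## 1 Introduction

Many school districts cap the number of schools that an applicant may rank, and the caps are sometimes relaxed. Such a reform is not a gain for everybody. Students who would have exhausted their lists now obtain seats, and those seats are no longer available to students of lower priority.

Faenza and Vuorinen [2025] studied this trade-off one student at a time, under Serial Dictatorship with $n$ one-seat schools and uniformly random lists. They separated the benefit of a student's own longer list from the congestion caused by the longer lists of others. Using the differential equation $x'=1-x^d$, they showed that the benefit dominates for students in positions $i\le n$ when $n$ is large, and that some later students lose. Their simulations suggested that the guarantee survives moderate differences in popularity between schools.

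This leaves the size of the congestion effect open. How much can a student lose because other students submit longer lists? A useful answer should not depend on her position or on the size of the market. Nor should it depend on the popularity of the schools, which a planner may not know. It is not clear that such a bound exists, since the additional matches could use up exactly the schools on which she was relying.

### 1.1 Our Contributions

Schools have one seat each and arbitrary popularities, common to all students. A list of length $d$ consists either of $d$ independent draws from the popularity distribution (*independent lists*) or of $d$ draws without replacement (*distinct lists*). A student's *risk* is her probability of being unmatched.

**1. A sharp bound on the loss.** With independent lists, raising the length from $d$ to any larger value multiplies the probability that a student misses her first $k\le d$ entries by at most $x_d(1)^{-k}<2^{k/d}$ (Theorem 2.1). Thus her risk at most doubles, even if she makes no use of the additional entries. The bound holds in every finite market, and it is approached in the balanced uniform market of Faenza and Vuorinen. For distinct lists it holds exactly when popularity is uniform or $k=1$, and otherwise up to an explicit additive term.

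**2. The continuous market as a bound for finite markets.** The equation $x'=1-x^d$ arose as a limit of uniform markets. We show that it also gives an inequality for every finite market with independent lists. If the first $m$ students take a set of popularity $z$ when lists are uncapped, then with lists of length $d$ they take expected popularity at least $x_d(z)$, under a natural coupling (Theorem 2.6).

**3. An even-odds rule.** Suppose that all popularities lie below a threshold depending only on $d$. In either list model, a student whose risk is at most $1/2$ has no larger risk at any greater length (Theorem 2.2). The constant $1/2$ is the best that works for all $d$. For independent lists, we also show that the rule fails if no restriction is placed on the market (Proposition 2.4).

**4. Position is not a robust criterion.** For every $R>1$, there are large markets with all popularities within a factor $R$ of each other in which student $n$ is hurt by some increase in list length (Proposition 2.3).

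### 1.2 Organization of the Paper

Section 2 presents the models, states the results, and shows by example that the main assumptions are needed. Section 3 contains the proofs. Section 4 concludes with open questions.

### 1.3 Related Literature

The closest work is Faenza and Vuorinen [2025]. Their Lemma 2.5 is the only earlier bound we know on an individual student's loss in rank from longer lists. It is additive and concerns the single step from $d$ to $d+1$, for $i\le n$ in a large uniform market. For that step it can be finer than our bound, which is multiplicative and covers all increases at once. Their experiments with unequal popularity use lengths up to 20 and do not conflict with Proposition 2.3.

Lists drawn from a common popularity distribution were studied by Immorlica and Mahdian [2015]. Arnosti [2023] derives large-market formulas that allow unequal popularities, capacities and list lengths, and uses them to compare lotteries. Our Lemma 3.3 is a one-seat limit of this kind, and its change of time also appears in Appendix B of Faenza and Vuorinen. We include a proof because we need it along arbitrary sequences of markets. Mukhopadhyay et al. [2026] find, in simulations calibrated to New York City, that longer lists raise match rates at the expense of rank. Analyses of greedy matching in random graphs, such as Mastin and Jaillet [2013] and Noiry et al. [2021], concern the total size of the matching.

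Technically, we build on Ben-Hamou, Peres and Salez [2018]. They show that the weight of a sample drawn with replacement, counted with multiplicity, dominates in the increasing convex order that of a sample drawn without replacement. We use their coupling and adapt their transposition argument. In our problem a school counts only once, however often it is drawn. The new ingredient that handles this is a submartingale built from the flow of $x'=1-x^d$.

Finally, $x_d$ is the generalized hyperbolic tangent, and the substitution in the proof of Lemma 2.5 is the standard passage to the generalized hyperbolic sine; see Klén et al. [2014].

### 1.4 Notation

There are $n$ schools, and students are indexed by $i$ or $s$. List lengths are written in parentheses or as subscripts, so superscripts are always powers. For a vector $w$ indexed by schools, $w(S)=\sum_{j\in S}w_j$ and $w_{\max}=\max_j w_j$. Logarithms are natural.

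## 2 Models and Results

### 2.1 A Discrete Market with Arbitrary Popularity

*Model description.* A market consists of $n$ one-seat schools with popularities $w_1,\dots,w_n>0$ summing to $1$. Each student $i=1,2,\dots$ independently draws an infinite i.i.d. sequence of schools from $w$. Given a length $d$, she forms her list in one of two ways.

- With **independent lists**, she submits her first $d$ draws, which may contain repetitions.
- With **distinct lists**, she submits the first $d$ distinct schools that she draws, where $d\le n$. For uniform $w$ this is the model of Faenza and Vuorinen.

In both models, length $\infty$ means that there is no cap. Students move in order, and each takes the first free school on her list.

Let $K_i(d)$ be the position of that school on the list of student $i$, with $K_i(d)=\infty$ if there is none. Her risk is $r_i(d)=\mathbb P(K_i(d)=\infty)$. Let $S_i(d)$ be the set of schools taken before her turn, and let $X_i(d)=w(S_i(d))$. Throughout, $d$ is finite, while a larger length $\ell$ may be $\infty$.

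*Main results.* Let $x_d$ solve
$$x_d(0)=0,\qquad x_d'(t)=1-x_d(t)^d,\tag{1}$$
and put $c_d=x_d(1)$. By Lemma 2.5 below, $c_d^{-d}$ is smaller than $2$ and tends to $2$. Its first two values are $e/(e-1)\approx1.58$ and $\coth^2(1)\approx1.72$.

**Theorem 2.1.** *Suppose that lists are independent, or that they are distinct and $w$ is uniform. For every market, every student $i$, and all $1\le k\le d\le\ell$,*
$$\mathbb P(K_i(\ell)>k)\le c_d^{-k}\,\mathbb P(K_i(d)>k).$$
*In particular, $r_i(\ell)\le c_d^{-d}\,r_i(d)\le2r_i(d)$. The constants $c_d^{-k}$ and $c_d^{-d}$ cannot be lowered for any $k$ and $d$.*

The next theorem identifies students whose risk does not rise at all.

**Theorem 2.2.** *For every $d$ there are $\eta>0$ and $i_0$ with the following property. Suppose that $w_{\max}\le\eta$, in either list model, or that lists are independent and $i\ge i_0$. Then*
$$r_i(d)\le\tfrac12\quad\Longrightarrow\quad r_i(\ell)\le r_i(d)\ \text{ for every }\ell\ge d.$$
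*No constant larger than $1/2$ has this property for all $d$.*

The condition on the risk cannot be replaced by the condition $i\le n$, even in almost uniform markets.

**Proposition 2.3.** *For every $R>1$ there are finite $d<\ell$ such that, for all large $n$, some market with $n$ schools and $\max_jw_j\le R\min_jw_j$ has $r_n(\ell)>r_n(d)$, in both list models.*

The restriction on $w_{\max}$ or $i$ in Theorem 2.2 cannot simply be dropped either.

**Proposition 2.4.** *For every $\rho>1/e$ there are a market with independent lists, a length $d$ and a student $i$ such that $r_i(d)<\rho$ and $r_i(2d)>r_i(d)$.*

*The dynamics of the discrete model.* Fix the sequences of all students. If each student submits a longer prefix of her sequence, the taken sets can only grow. Indeed, suppose that a student takes school $j$ with the shorter lists. By induction, her earlier entries are also taken with the longer lists, so $j$ is either already taken or taken by her.

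Hence $S_i(d)\subseteq S_i(\ell)\subseteq S_i(\infty)$. The set $S_i(d)$ for distinct lists contains the one for independent lists, and $S_i(\infty)$ is the same in both models. Moreover, for $k\le d$,
$$\mathbb P(K_i(d)>k)\le\mathbb E\big[X_i(d)^k\big]\le\mathbb P(K_i(d)>k)+\binom k2\sum_jw_j^2,\tag{2}$$
with equality on the left for independent lists. Here the middle term is the probability that her first $k$ draws are all taken, and the last term bounds the probability that they contain a repetition.

We also use the *stream coupling*. Students read successive entries from a single i.i.d. stream of schools, each stopping when she meets a free school or completes her list. This generates the market with the correct law. The taken schools are exactly those read so far, so for every length they fill in the order $\pi=(\pi_1,\dots,\pi_n)$ of first appearance in the stream.

Write $z_j=w_{\pi_1}+\dots+w_{\pi_j}$, with $z_0=0$. The probability of an order $\pi$, together with gaps $g_1,\dots,g_n$ between first appearances, is
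$$\prod_{j=1}^n z_{j-1}^{\,g_j-1}w_{\pi_j}=\prod_{j=1}^n\frac{w_{\pi_j}}{1-z_{j-1}}\cdot\prod_{j=1}^nz_{j-1}^{\,g_j-1}(1-z_{j-1}).\tag{3}$$
So the gaps are independent and geometric given $\pi$. For independent lists it follows that, given $\pi$, the count $T_s=|S_s(d)|$ is a Markov chain. It moves from $j$ to $j+1$ with probability $1-z_j^d$ and otherwise stays at $j$.

### 2.2 The Continuous Market

Equation (1) is the continuous market of Faenza and Vuorinen, in which the student at position $t$ has risk $x_d(t)^d$. The function $x_d$ is increasing and concave, and we set $x_d(\infty)=1$. Its dependence on $d$ is simplest in terms of the odds against being matched,
$$O_d(t)=\frac{x_d(t)^d}{1-x_d(t)^d}.$$

**Lemma 2.5.** *For finite $d<\ell$ and $0<t<\infty$, we have $O_\ell(t)<O_d(t)^{\ell/d}$. Moreover, $1<O_d(1)\le e^{2/(d+1)}$, so $c_d^d>1/2$ and $c_d^d\to1/2$ as $d\to\infty$.*

### 2.3 From Continuous to Discrete

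Equation (1) makes no reference to popularity, but it controls markets with arbitrary popularity in two ways. The first is an inequality with no error term.

**Theorem 2.6.** *Consider any market with independent lists. In the stream coupling, for every $i$ and $d$,*
$$\mathbb E\big[X_i(d)\mid S_i(\infty)\big]\ge x_d\big(X_i(\infty)\big).$$

The second is asymptotic. Each student behaves like some student of the continuous market, and longer lists can only move that student towards the front.

**Theorem 2.7.** *Consider a sequence of markets and students with $i\to\infty$. If lists are distinct, assume also that $w_{\max}\to0$. Along a subsequence, there are $t_1\ge t_2\ge\cdots$ in $[0,\infty]$ such that, for every $d$,*
$$X_i(d)\to x_d(t_d)\ \text{ in probability},\qquad r_i(d)\to x_d(t_d)^d.$$
*If $w$ is uniform and $i/n\to t<\infty$, this holds along the whole sequence with $t_d=t$.*

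The uniform case recovers the limit found by Faenza and Vuorinen. In general, Lemma 2.5 gives $O_\ell(t_\ell)\le O_d(t_d)^{\ell/d}$. In the limit, doubling the list length therefore at least squares a student's odds of being matched, whatever the popularities. Squaring helps when the odds are better than even, which explains the threshold in Theorem 2.2.

### 2.4 Implications and Extensions

*Students beyond position $n$.* These students are unmatched when there is no cap. Under the hypotheses of Theorem 2.1, they therefore have $r_i(d)\ge c_d^d>1/2$ for every $d$. This is a finite-market counterpart of the limit $1/2$ in Theorem 2.4 of Faenza and Vuorinen.

*Random Serial Dictatorship.* The inequalities of Theorem 2.1 can be averaged over $i$. They therefore also hold when finitely many students are ordered by a lottery.

*Distinct lists with arbitrary popularity.* Here we obtain the main bound with an additive term.

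**Corollary 2.8.** *With distinct lists, for every market, every student $i$ and all $1\le k\le d\le\ell$,*
$$\mathbb P(K_i(\ell)>k)\le c_d^{-k}\,\mathbb P(K_i(d)>k)+k(k-1)\sum_jw_j^2.$$

The additive term vanishes for $k=1$. For example, in either list model, removing a cap of 12 multiplies each student's probability of missing her first choice by less than $2^{1/12}<1.06$.

### 2.5 Discussion of the Discrete Model

No absolute constant can replace $2$ if we drop either single seats or common popularity.

*Schools with multiple seats.* Take a one-seat school of popularity $\varepsilon=2\log q/q$ and a $q$-seat school of popularity $1-\varepsilon$. Student $q+2$ has risk $1$ without a cap. With $d=1$, her risk is at most $\varepsilon+\mathbb P(\mathrm{Bin}(q+1,\varepsilon)\le1)=O(\log q/q)$.

*Two populations of students.* Take $n$ ordinary and $d$ special one-seat schools. With probability $\varepsilon=\log d/d$, a student ranks the special schools first. Otherwise she ranks the ordinary schools first, in uniformly random order. With complete lists, student $n+d+1$ has risk $1$. With length $d$, only students of the second kind take ordinary schools. As $n\to\infty$, her risk is then at most $\varepsilon+(1-\varepsilon)^d+o(1)\le(1+\log d)/d+o(1)$.

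## 3 Proofs of Main Results

### 3.1 The Exact Connection Between the Two Markets

Fix $d$. For $x\in[0,1]$ and $y\ge0$, let $\Phi(x,y)$ be the value at time $y$ of the solution of $u'=1-u^d$ with $u(0)=x$. Thus $\Phi(0,y)=x_d(y)$. For $y<0$, define $\Phi(x,y)=x+(1-x^d)y$. Solutions are nondecreasing, so
$$\Phi(x,y)\le x+(1-x^d)y\qquad\text{for all }y\in\mathbb R.\tag{4}$$

**Lemma 3.1.** *For $0\le x\le x+v\le1$ and $y\in\mathbb R$,*
$$(1-x^d)\,\Phi(x+v,y-v)+x^d\,\Phi(x,y-v)\ge\Phi(x,y).$$

*Proof.* We may assume $v>0$, so $x<1$. If $y\le v$, then
$$\Phi(x+v,y-v)=x+v+\big(1-(x+v)^d\big)(y-v)\ge v+\Phi(x,y-v).$$
The left side of the claim is then at least $(1-x^d)v+\Phi(x,y-v)=x+(1-x^d)y$, and (4) applies.

Now let $y>v$. For $u<1$ and $b\ge0$, differentiating the identity $b=\int_u^{\Phi(u,b)}(1-\xi^d)^{-1}d\xi$ gives
$$\partial_1\Phi(u,b)=\frac{1-\Phi(u,b)^d}{1-u^d}=:e^{-J(u,b)},\qquad\partial_2\Phi(u,b)=1-\Phi(u,b)^d.$$
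Writing $\Phi=\Phi(u,b)$, we obtain
$$\partial_1J=\frac{d\,(\Phi^{d-1}-u^{d-1})}{1-u^d}\le d\,\Phi^{d-1}=\partial_2J,$$
where the inequality is equivalent to $u^d\Phi^{d-1}\le u^{d-1}$. Hence $J(x+s,b)\le J(x,b+s)$ for $0\le s<v$. In other words,
$$(1-x^d)\,\partial_1\Phi(x+s,b)\ge\partial_2\Phi(x,b+s).$$
Take $b=y-v$ and integrate over $s\in[0,v)$. This gives
$$(1-x^d)\big(\Phi(x+v,b)-\Phi(x,b)\big)\ge\Phi(x,y)-\Phi(x,b),$$
which is the claim. ∎

Now consider independent lists in the stream coupling, and fix $1\le m\le n$. Define
$$S=\{\pi_1,\dots,\pi_m\},\qquad Z=z_m,\qquad X_s=z_{T_s},\qquad Y_s=\sum_{u<s}w_{\pi_{T_u+1}}\qquad(1\le s\le m+1).$$
Thus $S=S_{m+1}(\infty)$ and $X_s=X_s(d)$. Each student adds to $Y$ the popularity of the next school due to be filled, whether or not she fills it. Since $T_u+1\le u$, that school belongs to $S$.

Popular schools tend to be filled first, so $Y_{m+1}$ tends to exceed $Z$. We need the following weighted form of this statement.

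**Lemma 3.2.** $\mathbb E\big[(1-X_{m+1}^d)(Y_{m+1}-Z)\mid S\big]\ge0$.

*Proof.* Fix the set $S$ and a path $(k_1,\dots,k_{m+1})$ of the chain $(T_s)$. For an ordering $\sigma$ of $S$, write $z_j$ for its partial sums of popularity. Let $\mu(\sigma)$ be the probability that $(\pi_1,\dots,\pi_m)=\sigma$ and the chain follows this path, multiplied by $1-z_{k_{m+1}}^d$. By (3),
$$\mu(\sigma)=\prod_{j\in S}w_j\cdot\prod_{j=0}^{m-1}\frac1{1-z_j}\cdot\prod_{j=0}^{k_{m+1}}(1-z_j^d)\cdot\prod_{s\le m:\ k_{s+1}=k_s}z_{k_s}^d.$$
The values $z_0=0$ and $z_m=w(S)$ do not depend on $\sigma$. The functions $1/(1-z)$, $(1-z^d)/(1-z)$ and $z^d$ are nonnegative and nondecreasing on $[0,1)$. So $\mu$ is nondecreasing in each of $z_1,\dots,z_{m-1}$.

Given positions $a<b\le m$, pair each ordering with the one obtained by exchanging these two positions. Within a pair, the ordering with the more popular school at position $a$ has all partial sums at least as large, and so has at least as large a value of $\mu$. Therefore
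$$\sum_\sigma\mu(\sigma)(w_{\sigma_a}-w_{\sigma_b})\ge0.$$
On the fixed path, $Y_{m+1}-Z=\sum_{s=1}^m(w_{\sigma_{k_s+1}}-w_{\sigma_s})$ with $k_s+1\le s$. Summing over $s$ and over all paths proves the lemma. ∎

*Proof of Theorem 2.6.* The case $i=1$ is trivial. For $i>n+1$, the set $S_i(\infty)$ contains every school and $X_i(d)\ge X_{n+1}(d)$. So it suffices to treat $i=m+1$ with $1\le m\le n$.

Condition on $\pi$ and on $T_1,\dots,T_s$, and let $v=w_{\pi_{T_s+1}}$. Then $Y_{s+1}=Y_s+v$. Also, $X_{s+1}$ equals $X_s+v$ with probability $1-X_s^d$, and equals $X_s$ otherwise. By Lemma 3.1, the process $\Phi(X_s,Z-Y_s)$ is a submartingale given $\pi$. It starts at $\Phi(0,Z)=x_d(Z)$, so (4) yields
$$x_d(Z)\le\mathbb E\big[X_{m+1}-(1-X_{m+1}^d)(Y_{m+1}-Z)\ \big|\ \pi\big].$$
Take expectations given $S$ and apply Lemma 3.2. ∎

### 3.2 The Asymptotic Connection Between the Two Markets

Consider a sequence as in Theorem 2.7, and put $m=i-1$. By Helly's theorem, along a subsequence the probability measures $\sum_jw_j\delta_{mw_j}$ converge vaguely on $[0,\infty)$ to a measure $\nu$ of mass at most $1$. Define
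$$g(\tau)=\int e^{-\tau v}\,\nu(dv),\qquad a=1-g,\qquad\gamma_d(x)=1+x+\dots+x^{d-1},\qquad B_d(\tau)=\int_0^\tau\frac{du}{\gamma_d(a(u))}.$$
The function $B_d$ is an increasing bijection of $[0,\infty)$. Let $\tau_d$ be its inverse.

**Lemma 3.3.** *Along this subsequence, $X_i(d)\to a(\tau_d(1))$ in probability for every $d$.*

*Proof.* Let $A(N)$ be the popularity of the set of schools among the first $N$ entries of the stream. Its mean is $1-\sum_jw_j(1-w_j)^N$. The events that two different schools are missed are negatively correlated, so
$$\operatorname{Var}A(N)\le\sum_jw_j^2(1-w_j)^N\le1/N.$$
For $\tau>0$, we have $(1-v/m)^{\lfloor m\tau\rfloor}-e^{-\tau v}\to0$ uniformly in $v\in[0,m]$, and $e^{-\tau v}$ vanishes at infinity. Hence $A(\lfloor m\tau\rfloor)\to a(\tau)$ in probability. Since $A$ is monotone and $a$ is continuous, the convergence is uniform on compact subsets of $(0,\infty)$.

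Let $N_s\ge s-1$ be the number of entries read before student $s$, and let $D_s=N_{s+1}-N_s$. Then $X_s(d)=A(N_s)$. For independent lists, $D_s\le d$, and its conditional mean given the past is $\gamma_d(X_s(d))$.

With distinct lists, a student reads the same number of entries unless her first $d$ draws contain a repetition, which has probability at most $d^2w_{\max}=o(1)$. Also, $D_s$ is dominated by a sum of $d$ geometric variables with success probability $1-dw_{\max}$. So in both models $D_s$ has uniformly bounded conditional second moment, and conditional mean $\gamma_d(X_s(d))+o(1)$ uniformly in $s$. Chebyshev's inequality for martingales gives
$$\frac1m\sum_{s=1}^m\frac{D_s}{\gamma_d(A(N_s))}\to1\quad\text{in probability.}$$

We may replace $A(N_s)$ by $a(N_s/m)$ in this sum. Indeed, the terms with $s\le\varepsilon m$ contribute $O(\varepsilon)$ in expectation. The other terms are covered by uniform convergence, because $N_{m+1}/m$ is bounded in probability.

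The resulting expression is a Riemann sum for $B_d(N_{m+1}/m)$, with a monotone integrand in $[0,1]$. Its error is at most $\max_sD_s/m$, which tends to $0$ in probability. Thus $N_{m+1}/m\to\tau_d(1)>0$ in probability, and the lemma follows. ∎

*Proof of Theorem 2.7.* If $\nu=0$, then $a\equiv1$ and we take $t_d=\infty$. Otherwise $g>0$, and $h=-g'/g$ is nonincreasing on $(0,\infty)$, since $(g')^2\le gg''$ by the Cauchy–Schwarz inequality. Put
$$\psi_d(t)=x_d^{-1}\big(a(\tau_d(t))\big)=\int_0^{a(\tau_d(t))}\frac{du}{1-u^d},\qquad t_d=\psi_d(1).$$
By Lemma 3.3, $X_i(d)\to x_d(t_d)$ in probability, and (2) gives the limit of the risk. For $t>0$, with $a$ and $a'$ evaluated at $\tau_d(t)$,
$$\psi_d'(t)=\frac{a'\,\gamma_d(a)}{1-a^d}=\frac{a'}{1-a}=h(\tau_d(t)).$$
If $d<\ell<\infty$, then $\gamma_\ell\ge\gamma_d$, so $\tau_\ell\ge\tau_d$ and $\psi_\ell'\le\psi_d'$. Also $\psi_\ell(0)\le\psi_d(0)$, by comparing integrands. Hence $t_\ell\le t_d$.

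In the uniform case with $i/n\to t$, the whole sequence of measures converges to $\nu=\delta_t$. Then $a(0)=0$ and $h\equiv t$, so $t_d=t$. ∎

### 3.3 Continuous Market

*Proof of Lemma 2.5.* Let $y_d=O_d^{1/d}=x_d\,(1-x_d^d)^{-1/d}$. By (1), $y_d'=(1-x_d^d)^{-1/d}=(1+y_d^d)^{1/d}$. Therefore
$$t=\int_0^{y_d(t)}(1+u^d)^{-1/d}\,du.$$
For $u>0$ the integrand is strictly increasing in $d$, because it is the reciprocal of the $d$-norm of $(1,u)$. So $y_\ell(t)<y_d(t)$, which is the first claim.

The integrand is smaller than $1$, so $y_d(1)>1$. It is at least $1-u^d/d$ on $[0,1]$ and at least $1/(2u)$ on $[1,\infty)$. Hence
$$1\ge1-\frac1{d(d+1)}+\frac12\log y_d(1),$$
which gives $O_d(1)\le e^{2/(d+1)}$. ∎

### 3.4 Discrete Market: The Size of the Loss

*Proof of Theorem 2.1 and Corollary 2.8.* By concavity, $x_d(z)\ge c_dz$ on $[0,1]$. For independent lists, Theorem 2.6 and Jensen's inequality then give $\mathbb E[X_i(d)^k]\ge c_d^k\,\mathbb E[X_i(\infty)^k]$ for every $k\ge1$. The same holds for distinct lists, whose taken sets are larger. So in both models, for all $d$ and all $1\le k\le\ell$,
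$$\mathbb P(K_i(\ell)>k)\le\mathbb E\big[X_i(\infty)^k\big]\le c_d^{-k}\,\mathbb E\big[X_i(d)^k\big].\tag{5}$$
Together with (2), this proves the main inequality for independent lists. It also proves Corollary 2.8, because $c_d^{-k}\le2$ for $k\le d$.

Now let lists be distinct and $w$ uniform. Put $f_k(j)=\binom jk/\binom nk$, $T_s=|S_s(d)|$ and $m=\min\{i-1,n\}$. Then $\mathbb P(K_i(\ell)>k)\le f_k(m)$ and $\mathbb P(K_i(d)>k)\ge\mathbb E f_k(T_{m+1})$. If $m\le d$, then $T_{m+1}=m$ and we are done, so assume $m>d$.

For $d-1\le j\le n$, redefine $z_j=f_d(j)^{1/d}$. This sequence increases from $0$ to $1$. It is concave, being the geometric mean of the nonnegative affine functions $(j-b)/(n-b)$ for $0\le b<d$. The chain has $T_d=d-1$ and moves up from $j$ with probability $1-z_j^d$.

Put $Y_s=\sum_{d\le u<s}(z_{T_u+1}-z_{T_u})$. By Lemma 3.1, $\Phi(z_{T_s},z_m-Y_s)$ is a submartingale for $d\le s\le m+1$. Concavity and $T_u\le u-1$ give $Y_{m+1}\ge z_m$ on every path. By (4),
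$$\mathbb E\,z_{T_{m+1}}\ge x_d(z_m)\ge c_dz_m.$$
For $d-1\le j\le m$, the ratios $(j-b)/(m-b)$ are nonnegative and nonincreasing in $b\in\{0,\dots,d-1\}$. Hence
$$\frac{f_k(j)}{f_k(m)}=\prod_{b<k}\frac{j-b}{m-b}\ge\Big(\frac{z_j}{z_m}\Big)^k.$$
Jensen's inequality gives $\mathbb E f_k(T_{m+1})\ge c_d^kf_k(m)$, as required.

The bound on the risk follows from the case $k=d$, since $r_i(\ell)\le\mathbb P(K_i(\ell)>d)$. For sharpness, take uniform $w$, $i=n+1$ and $\ell=\infty$. This student is surely unmatched without a cap, while $\mathbb P(K_i(d)>k)\to c_d^k$ by Theorem 2.7 and (2). ∎

### 3.5 Discrete Market: The Even-Odds Rule

A limit theorem cannot compare two risks that both tend to zero, so we treat that case separately.

**Lemma 3.4.** *Let $m=i-1$, $q_j=\min\{1,mw_j\}$ and $\delta=\sum_jw_jq_j$. For every $d$ there is $\delta_d>0$ such that, in either list model, $\delta\le\delta_d$ implies $r_i(\ell)\le r_i(d)$ for all $\ell>d$.*

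*Proof.* We may assume $m\ge1$. Then $w_{\max}\le\sqrt\delta$, so we may also assume $w_{\max}\le1/(4d)$. For a set $L$ of schools, let $q(L)=\prod_{j\in L}q_j$ if $|L|\le m$, and $q(L)=0$ otherwise. Let $L_k$ be the set of schools in the first $k$ entries of the uncapped list of student $i$.

Suppose $1\le|L|\le\min\{d,m\}$. Assign to each $j\in L$ its own group of $\lfloor m/|L|\rfloor\ge m/(2d)$ earlier students. With probability at least $1-e^{-q_j/(2d)}\ge q_j/(4d)$, some member of that group lists $j$ first, and then $j$ is taken. The groups are independent, so
$$r_i(d)\ge(4d)^{-d}\,\mathbb E\,q(L_d).$$

Next, run the uncapped market until $m$ students have moved or the taken popularity exceeds $1/2$. Call the resulting set $S'$. At each step, school $j$ is taken with conditional probability at most $2w_j$. A union bound over the times at which the schools of $L$ with $mw_j<1$ are taken gives $\mathbb P(L\subseteq S')\le2^{|L|}q(L)$.

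If $S'\ne S_i(\infty)$, then $w(S')>1/2$. In that case each of the first $d+1$ entries of student $i$ lies in $S'$ with conditional probability at least $1/2-dw_{\max}\ge1/4$. Therefore
$$r_i(\ell)\le\mathbb P\big(L_{d+1}\subseteq S_i(\infty)\big)\le4^{d+1}\,\mathbb P(L_{d+1}\subseteq S')\le8^{d+1}\,\mathbb E\,q(L_{d+1}).$$

Given the first $d$ entries, the next one is a repetition with probability at most $dw_{\max}$, and is a given new school $j$ with probability at most $2w_j$. So $\mathbb E\,q(L_{d+1})\le(d\sqrt\delta+2\delta)\,\mathbb E\,q(L_d)$. Combining the three bounds,
$$r_i(\ell)\le8^{d+1}(4d)^d\,(d\sqrt\delta+2\delta)\,r_i(d),$$
which proves the lemma. ∎

*Proof of Theorem 2.2.* Fix $d$ and suppose that no $\eta$ and $i_0$ work. Then there is a sequence of examples, in one list model, with $r_i(d)\le1/2$ and $r_i(\ell)>r_i(d)$. Along it, either $w_{\max}\to0$, or lists are independent and $i\to\infty$. By Lemma 3.4, $\delta>\delta_d$ throughout. Since $\delta\le mw_{\max}$, we have $i\to\infty$ in both cases.

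By Theorem 2.7, we may assume that $X_i(d)\to\xi=x_d(t_d)$ in probability and $r_i(d)\to\xi^d\le1/2$. School $j$ is taken with probability at least $1-(1-w_j)^m\ge q_j/2$, so $\xi\ge\delta_d/2>0$. We may also assume that $\ell$ is a finite constant or tends to infinity.

Suppose that $\ell$ is constant. Since $0<O_d(t_d)\le1$, Lemma 2.5 gives
$$O_\ell(t_\ell)\le O_\ell(t_d)<O_d(t_d)^{\ell/d}\le O_d(t_d).$$
Thus $\lim r_i(\ell)<\lim r_i(d)$, a contradiction.

Suppose that $\ell\to\infty$. By (5), $\limsup r_i(\ell)\le(\xi/c_d)^k$ for every $k$. Since $\xi^d\le1/2<c_d^d$, we get $r_i(\ell)\to0<\xi^d$, again a contradiction.

For optimality, let $\rho\in(1/2,1)$ and choose $d$ with $c_d^d<\rho$. In large uniform markets, student $n+1$ has risk below $\rho$ at length $d$ and risk $1$ without a cap. ∎

### 3.6 Discrete Market: Counterexamples

*Proof of Proposition 2.3.* Give $\lfloor\alpha n\rfloor$ schools weight $1$ and the others weight $R$, and normalize. Take $i=n$, and put $b=1/(\alpha+(1-\alpha)R)$. The measures of Section 3.2 converge along the whole sequence, and $g=-V'$, where
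$$V(\tau)=\alpha e^{-b\tau}+(1-\alpha)e^{-Rb\tau}.$$
For a finite length $\ell$, write $\tau=\tau_\ell(1)$ and $x=a(\tau)$. The limiting risk is $\rho_\ell(\alpha)=x^\ell$. Both $\tau$ and $\rho_\ell$ are continuous in $\alpha\in[0,1]$, and $\rho_\ell(0)=c_\ell^\ell$.

Let $r=\rho_\ell(\alpha)$. The identity $B_\ell(\tau)=1=\int_0^\infty g$ can be rewritten as
$$V(\tau)=\int_0^\tau\frac{g(u)\,a(u)^\ell}{1-a(u)^\ell}\,du.$$
Since $g=a'/h$ and $h$ is nonincreasing,
$$h(\tau)V(\tau)\le\int_0^x\frac{u^\ell}{1-u^\ell}\,du\le\frac x\ell\log\frac1{1-r}.$$
On the other hand, with $\kappa=V(\tau)V''(\tau)/V'(\tau)^2$,
$$h(\tau)V(\tau)=\kappa(1-x)\ge\kappa x\log\frac1x=\kappa\,\frac x\ell\log\frac1r.$$
Hence $r+r^\kappa\ge1$.

If the two terms of $V(\tau)$ are equal, then $\kappa=2(1+R^2)/(1+R)^2>1$. In that case $r\ge r^*$ for a constant $r^*>1/2$ depending only on $R$.

Choose $d$ with $c_d^d<r^*$. Then choose $\alpha_0\in(0,1)$ such that $\rho_d(\alpha)<r^*$ for all $\alpha\le\alpha_0$. At $\alpha=\alpha_0$ we have $\tau_\ell(1)\to\infty$ as $\ell\to\infty$, because $B_\ell(u)\to\int_0^ug<1$ for each fixed $u$. So we can fix $\ell>d$ such that the first term of $V(\tau_\ell(1))$ exceeds the second at $\alpha=\alpha_0$.

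At $\alpha=0$ the first term vanishes. By continuity, the two terms are equal for some $\alpha\in(0,\alpha_0)$. For this $\alpha$ we have $\rho_\ell(\alpha)\ge r^*>\rho_d(\alpha)$. ∎

*Proof of Proposition 2.4.* Choose $\lambda\in(0,1)$ with $e^{-\lambda}<\rho$, and let $\theta\in(0,1/2)$. Take $H$ popular schools of weight $1$ and $H$ unpopular schools of weight $\lambda/(H\log H)$. Normalize by the total weight $W=H+\lambda/\log H$. Let $d=\lceil W\log(1/\theta)\rceil$ and $i=H+1$. Below, $o(1)$ refers to $H\to\infty$, and the constants in $O(\cdot)$ are absolute.

Let $U$ be the number of unpopular schools that precede the last popular one in $\pi$. We can generate $\pi$ by independent exponential clocks with rates equal to the weights. The last popular clock rings at time $(1+o(1))\log H$ in probability, so $U$ converges in law to a Poisson variable with mean $\lambda$.

While exactly $v\ge1$ popular schools are free, the expected number of unpopular schools taken is at most $\lambda/\log H=o(1)$. Given $\pi$, a student who finds $v$ popular schools free is unmatched with probability at most $(1-v/W)^d\le\theta^v$. This probability is $\theta+o(1)$ if $v=1$, and $1-o(1)$ if $v=0$.

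It follows that, outside an event of probability $O(\theta^2)+o(1)$, nobody is unmatched while $v\ge2$ and no unpopular school is taken while $v=1$. The first student to find $v=1$ is then student $H+U$. There are three cases for student $H+1$.

- If $U\ge2$, she is matched.
- If $U=1$, she is unmatched with probability $\theta+o(1)$.
- If $U=0$, she needs student $H$ to fail, up to an event of probability $o(1)$. She is then matched with probability $\theta(1-\theta)+o(1)$ overall.

Therefore
$$r_i(d)=e^{-\lambda}\big(1-(1-\lambda)\theta\big)+O(\theta^2)+o(1).$$
At length $2d$ the same argument applies with $\theta^2$ in place of $\theta$, and gives $r_i(2d)=e^{-\lambda}+O(\theta^2)+o(1)$. Take $\theta$ small and then $H$ large. ∎

## 4 Conclusions

With one-seat schools and independent list entries, the congestion created by longer lists at most doubles any student's risk. The balanced uniform market is asymptotically the worst case among all popularities, sizes and positions. When no school is too popular relative to the list length, students with at least even odds see no increase in risk. In such markets, a planner can use current match probabilities to tell who might lose from a higher cap and by how much.

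Three questions remain open. We do not know whether the additive term in Corollary 2.8 can be removed. We also do not know whether some positive risk level, independent of $d$, is safe in every finite market with independent lists; by Proposition 2.4 it could not exceed $1/e$. Finally, when schools have up to $q$ seats, the worst-case factor is at least of order $q/\log q$, and its exact growth is unknown.
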